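# THE HALPERN-TYPE PROXIMAL POINT ALGORITHM WITH ORDINARY CONVEX COMBINATIONS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

We study the iteration $x_{n+1}=\alpha_nx+(1-\alpha_n)(J+r_nT)^{-1}Jx_n$ for a maximal monotone operator $T$ having a zero in a smooth and uniformly convex Banach space, where $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $r_n\to\infty$. This is the algorithm of Kohsaka and Takahashi with the ordinary convex combination in place of the dual one. We first show that, in a finite-dimensional space with a $C^3$ norm of positive curvature, it converges for almost every $x$. The limit is the origin or a stationary point on $T^{-1}0$ of the Bregman distance with its arguments reversed. Next, for uniformly Gâteaux differentiable norms, we show that it always converges strongly when $T^{-1}0=\{0\}$ if and only if $J$ is weakly sequentially continuous at the origin. Finally, we prove that convergence for all $T$ and $x$ characterizes Hilbert spaces among spaces with $C^3$ norms, but not among spaces with $C^2$ norms.

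## 1. Introduction

Let $E$ be a real Banach space with duality mapping $J$, and let $T\subset E\times E^*$ be maximal monotone. We are concerned with approximating a solution of

$$0\in Tv. \tag{1.1}$$

In a Hilbert space, the proximal point algorithm converges weakly to a solution whenever one exists [18]. Strong convergence can be obtained by averaging each step with the initial point. Throughout, the parameters satisfy

$$\alpha_n\in[0,1],\quad r_n>0,\quad \lim_{n\to\infty}\alpha_n=0,\quad \sum_{n=1}^\infty\alpha_n=\infty,\quad \lim_{n\to\infty}r_n=\infty. \tag{1.2}$$

**Theorem 1.1** (Kamimura and Takahashi [12]). *Let $E$ be a Hilbert space, let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$, and assume (1.2). If $x_1=x\in E$ and*

$$x_{n+1}=\alpha_nx+(1-\alpha_n)(I+r_nT)^{-1}x_n, \tag{1.3}$$

*then $\{x_n\}$ converges strongly to the point of $T^{-1}0$ nearest to $x$.*

The Banach space version uses the resolvent $J_r=(J+rT)^{-1}J$, the Bregman distance $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$, and the dual convex combination of Censor and Reich [8].

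**Theorem 1.2** (Kohsaka and Takahashi [14]). *Let $E$ be smooth and uniformly convex, let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$, and assume (1.2). If $x_1=x\in E$ and*

$$x_{n+1}=J^{-1}\big(\alpha_nJx+(1-\alpha_n)JJ_{r_n}x_n\big), \tag{1.4}$$

*then $\{x_n\}$ converges strongly to the minimizer of $\phi(\cdot,x)$ on $T^{-1}0$.*

Later work on this method, such as that of Aoyama, Kohsaka, and Takahashi [2] and of Pischke and Kohlenbach [17], retains the dual combination. Ordinary combinations have been used with other resolvents: see Aoyama and Toyoda [3] for accretive operators, and Ibaraki and Takahashi [11] for an iteration that amounts to (1.4) in the dual space. We know of no work which determines whether the dual combination is needed for $J_r$ itself.

In this paper, we address this question by studying the sequence

$$x_1=x,\qquad y_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)y_n\quad(n=1,2,\dots). \tag{1.5}$$

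Our main observation is that, where $J$ is differentiable, (1.5) acts as a descent method on $T^{-1}0$ for the *reversed* distance $\phi(x,\cdot)$. This function need not be convex. For smooth and uniformly convex spaces, we obtain the following results.

1. Let $E$ be finite-dimensional with a $C^3$ norm of positive curvature, or with the $\ell^p$ norm for $2<p<\infty$. For each $T$ with a zero, (1.5) converges for almost every $x$. The limit is $0$ or a stationary point of $\phi(x,\cdot)$ on $T^{-1}0$ (Theorem 3.5).
2. Let the norm be uniformly Gâteaux differentiable. Then (1.5) always converges strongly when $T^{-1}0=\{0\}$ if and only if $J$ is weakly sequentially continuous at $0$ (Theorem 3.6). No such continuity is needed in Theorem 1.2.
3. The conclusion of Theorem 1.2 holds for (1.5), for all $T$ and $x$, only in Hilbert spaces (Theorem 4.1).
4. In every non-Hilbert space with a $C^3$ norm, and in every $L^p$ of dimension at least two with $p\neq2$, the sequence (1.5) can fail to converge weakly, whatever parameters satisfying (1.2) are prescribed (Theorem 4.2). However, there is a non-Hilbert plane with a $C^2$ norm in which it converges for all $x$ and all $T$ with a zero (Theorem 4.3).

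Minimization of a Bregman distance in its second argument was studied by Bauschke and Noll [5] and by Bauschke, Combettes, and Noll [4], under convexity assumptions which $\phi$ does not satisfy in general. Our use of a Lyapunov function with few critical values follows a standard pattern in stochastic approximation [6]. Counterexamples built from nested convex sets appear in [7], and the proof of Theorem 3.6 borrows the idea of a resisting oracle [15].

## 2. Preliminaries

From now on, $E$ is smooth and uniformly convex, $T\subset E\times E^*$ is maximal monotone, and $C=T^{-1}0$ is nonempty. The set $C$ is closed and convex. Weak convergence is denoted by $\rightharpoonup$. We refer to [1, 14, 19] for the standard facts below.

The mapping $J$ is the Gâteaux derivative of $\|\cdot\|^2/2$. It is homogeneous, monotone, and norm-to-weak continuous, so $\phi$ is continuous. If the norm is uniformly Gâteaux differentiable, then each function $u\mapsto\langle x,Ju\rangle$ is uniformly continuous on bounded sets. The duality mapping of a closed subspace $F$ is $y\mapsto Jy|_F$. It is a homeomorphism onto $F^*$ when $\dim F<\infty$.

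The relation $y=J_ru$ means that $(Ju-Jy)/r\in Ty$. If $v_n^*\in Tv_n$, $v_n\rightharpoonup v$, and $\|v_n^*\|\to0$, then $v\in C$. If $f$ is proper, lower semicontinuous, and convex, then $\partial f$ is maximal monotone, and its resolvent is

$$J_ru=\arg\min_{y\in E}\Big\{f(y)+\frac1{2r}\phi(y,u)\Big\}. \tag{2.1}$$

For the indicator function of a line $\mathbb Rw$ with $\|w\|=1$, this gives $J_ru=\langle w,Ju\rangle w$. In computations on lines, we use the identity

$$\langle w,J(w+\beta x)\rangle=\|w+\beta x\|^2-\beta\langle x,J(w+\beta x)\rangle. \tag{2.2}$$

**Lemma 2.1** ([13]). *If $z\in E$ and $\phi(z,u_n)\to0$, then $u_n\to z$.*

**Lemma 2.2** ([14, Lemma 3.1]). *For $c\in C$, $u\in E$, and $r>0$, we have $\phi(c,J_ru)+\phi(J_ru,u)\le\phi(c,u)$.*

We call a norm $C^k$ if it is of class $C^k$ on $E\setminus\{0\}$. On an open set where $J$ is of class $C^1$, its derivative $J'(y):E\to E^*$ is symmetric and positive semidefinite, and $J'(y)y=Jy$. Hence

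$$\phi(c,\cdot)'(y)=2J'(y)(y-c)\qquad(c\in E). \tag{2.3}$$

A $C^2$ norm on a finite-dimensional space has *positive curvature* if $J'(y)$ is positive definite for all $y\ne0$. For any $C^2$ norm on a finite-dimensional space, $J$ is Lipschitz, because $J'$ is homogeneous of degree zero.

In $L^p$ with $2<p<\infty$, the mapping $Jy=\|y\|^{2-p}|y|^{p-2}y$ is of class $C^1$ away from $0$, and

$$J'(y)w=\|y\|^{2-p}|y|^{p-2}\Big((p-1)w-(p-2)\frac{\langle w,Jy\rangle}{\|y\|^2}y\Big). \tag{2.4}$$

We write $\ell^p_d$ for $\mathbb R^d$ with the $\ell^p$ norm. There, for every $1<p<\infty$, the mapping $J$ is $C^\infty$ and (2.4) holds at points with no zero coordinate. In both settings, (2.4) and the Cauchy–Schwarz inequality yield

$$\langle w,J'(y)w\rangle\ge\min\{1,p-1\}\,\|y\|^{2-p}\int|y|^{p-2}w^2. \tag{2.5}$$

For $p>2$, Hölder's inequality gives $\langle w,J'(y)w\rangle\le(p-1)\|w\|^2$, so $J$ is Lipschitz.

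## 3. Strong convergence theorems

Fix $x\in E$ and put $\psi=\phi(x,\cdot)$. Let $\{x_n\}$ and $\{y_n\}$ be given by (1.5), with parameters satisfying (1.2).

**Lemma 3.1.** (1) *If $J$ is Lipschitz, then $\{x_n\}$ and $\{y_n\}$ are bounded.*

(2) *If $\{y_n\}$ is relatively compact, then $\|x_{n+1}-y_n\|\to0$ and $\|y_{n+1}-y_n\|\to0$. The cluster points of $\{y_n\}$ form a connected subset of $C$.*

*Proof.* (1) Let $L$ be a Lipschitz constant of $J$, and let $c\in C$. Then $\|Jx_{n+1}-(1-\alpha_n)Jy_n\|\le L\alpha_n\|x\|$. By the convexity of $\|\cdot\|^2$,

$$\phi(c,x_{n+1})\le(1-\alpha_n)\phi(c,y_n)+\alpha_n\big(\|c\|^2+2L\|c\|\|x\|+\|x\|^2\big).$$

Since $\phi(c,y_n)\le\phi(c,x_n)$ and $\phi(c,u)\ge(\|u\|-\|c\|)^2$, the assertion follows by induction.

(2) Both sequences are bounded. Hence $x_{n+1}-y_n\to0$ and $(Jx_n-Jy_n)/r_n\to0$, and every cluster point of $\{y_n\}$ lies in $C$. If $y_{n_i}\to z$, then $\phi(z,y_{n_i+1})\le\phi(z,x_{n_i+1})\to0$, so $y_{n_i+1}\to z$. By compactness, $y_{n+1}-y_n\to0$. A relatively compact sequence with this property has a connected set of cluster points. □

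We call $z\in E$ *regular* if $J$ is of class $C^1$ near $z$ and, as $y\to z$,

$$\langle y-z,\psi'(y)\rangle=O\big(\phi(z,y)^{1/2}\big),\qquad
\psi(y)-\psi(z)-\langle y-z,\psi'(y)\rangle=o\big(\phi(z,y)^{1/2}\big). \tag{3.1}$$

A regular point $z\in C$ is *stationary* if $\langle c-z,\psi'(z)\rangle\ge0$ for all $c\in C$. By (2.3), this means that

$$\langle c-z,J'(z)(x-z)\rangle\le0\qquad(c\in C). \tag{3.2}$$

**Lemma 3.2.** (1) *If $\dim E<\infty$, $J$ is of class $C^1$ near $z$, and $J'(z)$ is positive definite, then $z$ is regular.*

(2) *In $L^p$ with $2<p<\infty$, every $z\ne0$ is regular.*

*Proof.* Put $w=y-z$. For $y$ near $z$, (2.3) gives

$$\phi(z,y)=2\int_0^1s\,\langle w,J'(z+sw)w\rangle\,ds. \tag{3.3}$$

In case (1), it follows that $\|w\|=O(\phi(z,y)^{1/2})$. Then (3.1) holds because $\psi$ is $C^1$ near $z$.

In case (2), put $m=(|y|+|z|)^{p-2}$ and $D=(\int mw^2)^{1/2}$. By homogeneity and compactness, there is $c_p>0$ such that

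$$\int_0^1s\,|a+s(b-a)|^{p-2}ds\ge c_p(|a|+|b|)^{p-2}\qquad(a,b\in\mathbb R).$$

Thus (2.5) and (3.3) imply $D=O(\phi(z,y)^{1/2})$.

By (2.4), we can write $\psi'(u)=|u|^{p-2}q(u)$ with $q:L^p\setminus\{0\}\to L^p$ continuous. Hence $|\langle w,\psi'(y)\rangle|\le D(\int m\,q(y)^2)^{1/2}=O(D)$.

The second expression in (3.1) equals $\langle w,\psi'(u)-\psi'(y)\rangle$ for some $u$ on the segment $[z,y]$. Both $|u|^{p-2}$ and $|y|^{p-2}$ lie between $0$ and $m$. So the absolute value of this expression is at most

$$D\Big(\int m\,|q(u)-q(y)|^2\Big)^{1/2}+D\Big(\int\big||u|^{p-2}-|y|^{p-2}\big|\,q(y)^2\Big)^{1/2}.$$

This is $o(D)$, by Hölder's inequality and the continuity of $u\mapsto|u|^{p-2}$ from $L^p$ into $L^{p/(p-2)}$. □

The next lemma expresses the descent property of (1.5).

**Lemma 3.3.** *Suppose that $\{y_n\}$ is relatively compact and that $y_{n_i}\to z$, where $z$ is regular and not stationary. Let $V$ be a neighborhood of $z$. Then there exist $\eta>0$ and, for all large $i$, integers $m_i\ge n_i$ such that*

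$$y_n\in V\quad(n_i\le n\le m_i),\qquad \psi(y_{m_i})\le\psi(z)-\eta.$$

*Proof.* Take a closed ball $U\subset V$ centered at $z$, on a neighborhood of which $J'$ is continuous and bounded by a constant $L$. Fix $c\in C$. By Lemma 2.2, (2.3), and the symmetry of $J'$,

$$\begin{aligned}
\phi(c,y_{n+1})\le\phi(c,x_{n+1})&\le\phi(c,y_n)+2\alpha_n\langle x-y_n,J'(y_n)(y_n-c)\rangle+\alpha_n\varepsilon_n\\
&=\phi(c,y_n)+\alpha_n\langle c-y_n,\psi'(y_n)\rangle+\alpha_n\varepsilon_n
\end{aligned}\tag{3.4}$$

for all large $n$ with $y_n\in U$. Here $\varepsilon_n\to0$, by the mean value theorem, the continuity of $J'$, and the relative compactness of $\{y_n\}$.

Since $z$ is not stationary, there is $w\in C-z$ with $\langle w,\psi'(z)\rangle=-2a<0$. Replacing $w$ by a small positive multiple, we may assume that $z+w\in U$ and $2L\|w\|^2\le a$. Then

$$\phi(z+\tau w,z)\le2\tau\langle w,J(z+\tau w)-Jz\rangle\le a\tau^2\qquad(0<\tau\le1). \tag{3.5}$$

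Let $M>0$ be a constant for the first estimate in (3.1), and put $U_\tau=\{y:\phi(z,y)\le4M^2\tau^2\}$. By Lemma 2.1, these neighborhoods shrink to $z$ as $\tau\to0$. By (3.1), we can fix $\tau\in(0,1]$ so that $U_\tau\subset U$ and, for all $y\in U_\tau$,

$$\langle z-y,\psi'(y)\rangle\le2M^2\tau,\qquad
\langle z+\tau w-y,\psi'(y)\rangle\le\psi(z)-\psi(y)-\tfrac32a\tau. \tag{3.6}$$

Let $l_i$ be the least integer such that $\sum_{n_i\le n<l_i}\alpha_n\ge\tau$. These sums tend to $\tau$. Suppose that $n_i\le n\le l_i$ and that $y_j\in U_\tau$ for $n_i\le j<n$. Summing (3.4) with $c=z$, we get

$$\phi(z,y_n)\le2M^2\tau^2+o(1)\qquad(i\to\infty),$$

uniformly in $n$. By induction, for large $i$ we have $y_n\in U_\tau$ whenever $n_i\le n\le l_i$.

Let $m_i$ minimize $\psi(y_n)$ over this range. Summing (3.4) with $c=z+\tau w$ and using (3.5) and (3.6), we obtain

$$0\le\phi(z+\tau w,y_{l_i})\le a\tau^2+\tau\big(\psi(z)-\psi(y_{m_i})-\tfrac32a\tau\big)+o(1).$$

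The assertion follows with $\eta=a\tau/4$. □

We are ready for the general convergence theorem.

**Theorem 3.4.** *Let $\{x_n\}$ and $\{y_n\}$ be defined by (1.5) under (1.2), and suppose that $\{y_n\}$ is relatively compact. Let $S$ be the set of points of $C$ which are stationary or not regular.*

(1) *If $\psi(S)$ has empty interior, then the cluster points of $\{x_n\}$ form a connected subset of $S$ on which $\psi$ is constant.*

(2) *If $S$ is at most countable, then $\{x_n\}$ converges strongly to a point of $S$.*

*Proof.* We first show that $\{\psi(y_n)\}$ converges under the assumption of (1). Otherwise, choose $\lambda\notin\psi(S)$ and $\lambda'$ with

$$\liminf_{n\to\infty}\psi(y_n)<\lambda<\lambda'<\limsup_{n\to\infty}\psi(y_n).$$

There are indices $n_i\le k_i$, with $n_i\to\infty$, such that

$$\psi(y_{n_i-1})<\lambda,\qquad \psi(y_n)\ge\lambda\quad(n_i\le n\le k_i),\qquad\psi(y_{k_i})>\lambda'.$$

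Passing to a subsequence, we may assume that $y_{n_i}\to z\in C$. Lemma 3.1 gives $\psi(z)=\lambda$, so $z\notin S$. Apply Lemma 3.3 with $V=\{\psi<\lambda'\}$. For large $i$, we obtain $n_i\le m_i<k_i$ and $\psi(y_{m_i})<\lambda$, a contradiction.

Thus $\psi(y_n)\to\psi(z)$ for every cluster point $z$ of $\{y_n\}$. By Lemma 3.3 again, $z\in S$. Together with Lemma 3.1, this proves (1). Assertion (2) follows because a nonempty countable connected metric space is a single point. □

By Lemma 3.1, the compactness assumption holds if $J$ is Lipschitz and bounded subsets of the graph of $T$ have relatively compact projections on $E$. In particular, Theorem 3.4 applies to such operators in $L^p$ for $2<p<\infty$. In finite dimensions, we obtain a result for all maximal monotone operators with a zero.

**Theorem 3.5.** *Let $E$ be a finite-dimensional space with a $C^3$ norm of positive curvature, or let $E=\ell^p_d$ with $2<p<\infty$. Let $T$ be maximal monotone with $C=T^{-1}0\ne\emptyset$. Then there is a Lebesgue null set $N\subset E$, depending only on $C$, with the following property. For all $x\notin N$ and all parameters satisfying (1.2), the sequence (1.5) converges to a point $z\in C$ which is either $0$ or a solution of (3.2).*

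*Proof.* By Lemmas 3.1 and 3.2 and Theorem 3.4, it suffices to show that, for almost every $x$, there are at most countably many nonzero stationary points.

Consider the first case. Identify $E$ and $E^*$ with $\mathbb R^d$, and let $\pi$ be the Euclidean projection onto $C$. The mapping

$$\Theta(\xi)=\pi\xi+J'(\pi\xi)^{-1}(\xi-\pi\xi)$$

is locally Lipschitz on the open set $\Omega=\{\xi:\pi\xi\ne0\}$. If $z\neq0$ is stationary and $\xi=z+J'(z)(x-z)$, then (3.2) gives $\pi\xi=z$, and hence $\Theta(\xi)=x$. For every compact $B\subset\Omega$, the area formula [9] states that

$$\int_{\mathbb R^d}\#\big(B\cap\Theta^{-1}(x)\big)\,dx=\int_B|\det\Theta'(\xi)|\,d\xi<\infty.$$

Hence $\Theta^{-1}(x)$ is at most countable for almost every $x$, as required.

Now let $E=\ell^p_d$. For nonempty $I\subset\{1,\dots,d\}$, let $E_I$ be the corresponding coordinate subspace, and let $x_I$ be the coordinate projection of $x$. On $E_I$, the functions $\phi(x,\cdot)$ and $\phi(x_I,\cdot)$ differ by a constant. So a stationary point with support exactly $I$ is also stationary for the data $x_I$ and $C\cap E_I$ in the space $E_I$.

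At points with support $I$, the duality mapping of $E_I$ is $C^\infty$, and its derivative is invertible by (2.5). We apply the preceding argument in $E_I$, with $\Omega$ the set of $\xi$ such that $\pi\xi$ has support $I$. It shows that there are at most countably many stationary points with support $I$ for almost every $x_I$, and hence for almost every $x$. There are only finitely many sets $I$, so the proof is complete. □

The origin cannot be omitted from this theorem. Let $T$ be the subdifferential of the indicator function of $\mathbb Rw$, where $\|w\|=1$. Since

$$\psi(tw)=\|x\|^2-2t\langle x,Jw\rangle+t^2, \tag{3.7}$$

Theorem 3.4 shows that (1.5) converges to $0$ or to $\langle x,Jw\rangle w$. Writing $y_n=t_nw$, we have

$$t_1=\langle w,Jx\rangle,\qquad t_{n+1}=\big\langle w,J\big(\alpha_nx+(1-\alpha_n)t_nw\big)\big\rangle. \tag{3.8}$$

If $\langle w,Jx\rangle<0<\langle x,Jw\rangle$, then the monotonicity of $J$ gives $t_n\le0$ for all $n$, and the limit is $0$. This happens in $\ell^4_3$ when $w$ is a positive multiple of $(1,1,1)$ and $x$ is any point near $(2,2,-3)$.

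Without compactness, even the case $C=\{0\}$ requires a condition on the space.

**Theorem 3.6.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $\{\alpha_n\}$ be as in (1.2). Then the following are equivalent:*

(1) *$v_n\rightharpoonup0$ implies $Jv_n\rightharpoonup0$;*

(2) *the sequence (1.5) converges strongly to $0$ for every maximal monotone $T$ with $T^{-1}0=\{0\}$, every $x\in E$, and every positive sequence $r_n\to\infty$;*

(3) *the conclusion of (2) holds whenever $T=\partial f$, where $f:E\to\mathbb R$ is Lipschitz and convex and has $0$ as its only minimizer.*

*Proof.* Assume (1). Lemma 2.2 gives $\|y_n\|\le\|x_n\|\le\|x\|$. Every weak cluster point of $\{y_n\}$ is a zero of $T$, so $y_n\rightharpoonup0$ and $x_n\rightharpoonup0$. The subgradient inequality gives

$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle x,Jx_{n+1}\rangle.$$

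Since $\langle x,Jx_{n+1}\rangle\to0$ and $\sum\alpha_n=\infty$, we obtain (2). Clearly (2) implies (3).

Suppose that (1) fails. After passing to a subsequence and rescaling, we have $x\in E$ and unit vectors $v_m\rightharpoonup0$ with $\langle x,Jv_m\rangle\ge4$. Choose $\eta\in(0,1]$ such that $|\langle x,Ju-Jv\rangle|\le1$ whenever $\|u\|=1$ and $\|u-v\|\le\eta$.

Let $w$ be a unit vector with $\langle x,Jw\rangle\ge3$. For $0\le\beta\le\eta/\|x\|$, (2.2) gives

$$\langle w,J(w+\beta x)\rangle\ge1+2\beta\langle x,Jw\rangle-\beta\big(\langle x,Jw\rangle+1\big)\ge1+2\beta.$$

By homogeneity, if $t>0$, $\alpha\in[0,1]$, and $\alpha\|x\|\le\eta(1-\alpha)t$, then

$$\big\langle w,J\big(\alpha x+(1-\alpha)tw\big)\big\rangle\ge(1-\alpha)t+2\alpha. \tag{3.9}$$

We first construct sequences with $x_1=x$ and $x_{n+1}=\alpha_nx+(1-\alpha_n)y_n$, working on consecutive blocks $n_k\le n<n_{k+1}$. The function $f$ and the numbers $r_n$ will be chosen afterwards. Put $u_n^*=Jx_n-Jy_n$. At the start of block $k$, we require a unit vector $w_k$ with these properties:

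(a) $\langle w_k,u_n^*\rangle=0$ for all $n<n_k$;

(b) the auxiliary sequences defined for $n\ge n_k$ by

$$\bar x_{n_k}=x_{n_k},\qquad t_n=\langle w_k,J\bar x_n\rangle,\qquad\bar x_{n+1}=\alpha_nx+(1-\alpha_n)t_nw_k$$

satisfy $t_n>0$ and $\liminf_n t_n\ge2$.

For $k=1$, take $n_1=1$ and $w_1=x/\|x\|$. Then $t_n=\|x\|\ge4$.

Assume (a) and (b) for $k$, and put $\delta=\eta/(4k)$. Choose $n_{k+1}>n_k$ so that $t_{n_{k+1}}>1$ and

$$\alpha_n\|x\|\le\eta(1-\alpha_n)\delta/2\qquad(n\ge n_{k+1}). \tag{3.10}$$

Let $Z$ be the common kernel of $Jw_k$, of the $u_n^*$ with $n<n_k$, and of the $J\bar x_n$ with $n_k\le n\le n_{k+1}$. Since $Z$ has finite codimension, $d(v_m,Z)\to0$. Take $m\ge k$ and $v\in Z$ with $\|v-v_m\|\le\delta$, and set

$$w_{k+1}=\frac{v+\delta w_k}{\|v+\delta w_k\|}.$$

Then

$$\|w_{k+1}-v_m\|\le\eta/k,\qquad\langle x,Jw_{k+1}\rangle\ge3,\qquad\langle w_{k+1},J\bar x_{n_{k+1}}\rangle>\delta/2. \tag{3.11}$$

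Since $v\ne0$ and $\langle v,Jw_k\rangle=0$, the space $F=\operatorname{span}\{w_k,v\}$ is a plane. Define $e^*\in F^*$ by $e^*(w_k)=1$ and $e^*(w_{k+1})=0$. For $\sigma\ge0$, define $y_n\in F$ recursively on block $k$ by

$$(Jx_n-Jy_n)|_F=\sigma e^*. \tag{3.12}$$

These finitely many points depend continuously on $\sigma$. For $\sigma=0$, they are $y_n=t_nw_k$, because $J\bar x_n-t_nJw_k$ vanishes at $w_k$ and at $v$. We can therefore fix $\sigma>0$ such that, on block $k$,

$$e^*(y_n)>0,\quad\|y_n-t_nw_k\|\le\frac1k,\quad\|x_{n_{k+1}}\|>1,\quad\langle w_{k+1},Jx_{n_{k+1}}\rangle>\frac\delta2. \tag{3.13}$$

The functionals $u_n^*$ of earlier blocks vanish on $F$, and those of block $k$ vanish at $w_{k+1}$. Thus (a) holds for $k+1$. By (3.9)–(3.11), (3.13), and induction, the new auxiliary sequence satisfies $t_n\ge\delta/2$ and $t_{n+1}\ge(1-\alpha_n)t_n+2\alpha_n$. This gives (b) for $k+1$ and completes the construction.

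We next choose $\{r_n\}$ and $f$. By (3.12) and (3.13), $\langle y_n,u_n^*\rangle>0$. Hence $\|y_n\|\le\|x_n\|\le\|x\|$ and $\|u_n^*\|\le2\|x\|$. Moreover, $\langle y_n,u_m^*\rangle$ equals $\langle y_n,u_n^*\rangle$ if $m$ is in the block of $n$, and it vanishes if $m$ is in an earlier block.

Successively for $k=1,2,\dots$, put $r_n=\rho_k$ on block $k$, where $\rho_k\ge k$ is so large that $2\|x\|^2/\rho_k\le\langle y_j,u_j^*\rangle/r_j$ for all $j<n_k$. The function

$$f_0(y)=\sup_m\,\langle y,u_m^*\rangle/r_m$$

is then Lipschitz and convex, with $f_0(0)=0$ and $f_0(y_n)=\langle y_n,u_n^*\rangle/r_n>0$.

By (3.11) and (3.13), $w_k\rightharpoonup0$ and $y_n\rightharpoonup0$. So the sets $D_k=\overline{\operatorname{co}}\{y_n:n\ge k\}$ have intersection $\{0\}$. Choose a summable sequence $\varepsilon_k>0$ with $\|x\|\sum_{k>n}\varepsilon_k\le f_0(y_n)$ for all $n$, and define

$$f(y)=\max\Big\{f_0(y),\ \sum_{k=1}^\infty\varepsilon_k\,d(y,D_k)\Big\}.$$

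This function is Lipschitz and convex, and $0$ is its only minimizer. We have $f(y)\ge\langle y,u_n^*\rangle/r_n$ for all $y$, with equality at $y_n$. Thus $u_n^*/r_n\in\partial f(y_n)$, that is, $y_n=J_{r_n}x_n$. Since $\|x_{n_{k+1}}\|>1$ for all $k$, (3) fails. □

Condition (1) fails in $L^p[0,1]$ for $1<p<\infty$, $p\ne2$, by an example going back to Opial [16]. Let $g$ be $1$-periodic, equal to $2$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$. Then $g(m\,\cdot)\rightharpoonup0$, while $Jg(m\,\cdot)$ converges weakly to a nonzero constant. Hence the compactness assumption in Theorem 3.4 cannot be dropped.

## 4. Applications

In this section, we ask in which spaces (1.5) converges for every $T$ and every $x$. We begin by prescribing the limit of Theorem 1.2.

**Theorem 4.1.** *Let $E$ be smooth and uniformly convex, and fix parameters satisfying (1.2). Suppose that, for every $x\in E$ and every maximal monotone $T$ with a zero, the sequence (1.5) converges weakly to the minimizer of $\phi(\cdot,x)$ on $T^{-1}0$. Then $E$ is a Hilbert space.*

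*Proof.* Apply the assumption to the indicator function of a line $\mathbb Rw$, where $\|w\|=1$. The sequence (3.8) then converges to $t=\langle w,Jx\rangle$. By (2.2),

$$\langle w,J(w+\beta x)\rangle=1+\beta\langle x,Jw\rangle+o(\beta)\qquad(\beta\to0).$$

If $t\ne0$, it follows by homogeneity that

$$t_{n+1}-t_n=\alpha_n\big(\langle x,Jw\rangle-t+o(1)\big).$$

Since $\sum\alpha_n=\infty$, we get $\langle x,Jw\rangle=t$. Thus $\langle u,Jv\rangle=\langle v,Ju\rangle$ whenever either side is nonzero, and hence for all $u,v\in E$. Therefore $\langle u,Jv\rangle$ is an inner product which induces the norm. □

We next use Theorem 3.4 to construct divergent sequences. The result shows, in particular, that the null set in Theorem 3.5 is needed.

**Theorem 4.2.** *Let $E$ be a smooth and uniformly convex Banach space with a two-dimensional subspace $F$ such that either*

(a) *$F$ is not a Hilbert space and its norm is $C^3$, or*

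(b) *$F$ is isometric to $\ell^p_2$ with $1<p<\infty$ and $p\ne2$.*

*Then, for any parameters satisfying (1.2), there are $x\in E$ and a proper lower semicontinuous convex function $f$ attaining its minimum such that (1.5), with $T=\partial f$, does not converge weakly.*

*Proof.* We take $x\in F$ and $f=\infty$ outside $F$. By (2.1), the iteration then takes place in $F$, so we may assume that $E=F$. Put $h=\|\cdot\|^2/2$.

We first find a point $z_0$ near which $h$ is $C^3$, with $h''(z_0)$ positive definite and $h'''(z_0)\ne0$. In case (a), the open set where $h''$ is positive definite is nonempty, since it contains any minimizer of $h$ on a Euclidean circle about $0$. Suppose that $h'''$ vanishes on a component of this set. Then $h''$ is constant on that component, which is therefore also closed in $F\setminus\{0\}$. So $h''$ is constant on $F\setminus\{0\}$ and $h$ is quadratic, contrary to (a).

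In case (b), $h''$ is positive definite on the open positive quadrant by (2.5). If $h'''=0$ there, then $(s^p+t^p)^{2/p}=s^2+bst+t^2$ for some $b$ and all $s,t\ge0$. Differentiating at $t=0$ gives $b=0$, and then $p=2$, a contradiction.

We next choose $x$. By homogeneity, $h'''(z_0)(z_0,\cdot,\cdot)=0$. Since $\dim F=2$, it follows that $h'''(z_0)(v,w,w)\ne0$ whenever neither $v$ nor $w$ is a multiple of $z_0$. Choose such vectors with

$$h''(z_0)(v,w)=0,\qquad h'''(z_0)(v,w,w)<0,$$

and put $x=z_0-\lambda v$ with $\lambda>0$. We use the coordinates $(s,t)\mapsto z_0+sw+tv$. Since $\psi(z)=\|x\|^2-2h'(z)x+2h(z)$, at $z_0$ we have

$$\psi_s=0,\qquad\psi_t=2\lambda h''(z_0)(v,v)>0,\qquad\psi_{ss}=2h''(z_0)(w,w)+2\lambda h'''(z_0)(v,w,w).$$

Fix $\lambda$ so large that $\psi_{ss}<0$ at $z_0$. The implicit function theorem gives a $C^2$ function $G$ near $(0,0)$ with

$$\psi\big(s,G(s,\mu)\big)=\psi(z_0)-\mu,\qquad G(0,0)=0,\qquad G_\mu<0,\qquad G_{ss}(0,0)>0.$$

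Choose a rectangle $Q=\{|s|\le\sigma,\ |t|\le\tau\}$ and $\mu_0>0$ with the following properties. Near $Q$, the function $h$ is $C^3$, $h''$ is positive definite, and $\psi_t>0$. On $[-\sigma,\sigma]\times[0,\mu_0]$, we have $|G|<\tau$ and $G_{ss}>0$.

For $k\geq1$, put

$$\mu_k(s)=\delta\,3^{-k}\big(2\sigma+(-1)^ks\big),\qquad g_k(s)=G(s,\mu_k(s)),\qquad C_k=\{(s,t)\in Q:t\ge g_k(s)\}.$$

If $\delta>0$ is small, then $\mu_k\le\mu_0$ and $g_k''=G_{ss}+O(\delta)>0$ for all $k$. Also $\mu_{k+1}\le\mu_k$. Hence $\{C_k\}$ is a decreasing sequence of nonempty compact convex sets.

Since $\psi_t>0$, a stationary point of $\psi$ on $C_k$ lies on the graph of $g_k$. Along this graph, $\psi=\psi(z_0)-\mu_k(s)$. So the only stationary point is the endpoint with $s=(-1)^k\sigma$. All points of $Q$ are regular by Lemma 3.2.

Finally, we construct $f$. Put $\varepsilon_1=1$. Given $\varepsilon_1,\dots,\varepsilon_k>0$, let $f_k=\sum_{j\le k}\varepsilon_j\,d(\cdot,C_j)$ on $Q$, and let $f_k=\infty$ elsewhere. Its set of minimizers is $C_k$. By Theorem 3.4, the $s$-coordinate $s(y_n)$ of the sequence generated by $\partial f_k$ tends to $(-1)^k\sigma$. Choose $N_k\ge k$ such that

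$$(-1)^ks(y_{N_k})>\sigma/2. \tag{4.1}$$

The minimizer in (2.1) is unique and $Q$ is compact. So this minimizer depends continuously on $u$ and on the convex function in $C(Q)$. Hence there is $\eta_k>0$ such that (4.1) remains true when $f_k$ is replaced by any continuous convex function on $Q$ within uniform distance $\eta_k$ of $f_k$. Choose $\varepsilon_{k+1}>0$ with

$$\varepsilon_{k+1}\operatorname{diam}Q\le2^{-k}\min_{j\le k}\eta_j.$$

The limit $f=\lim_kf_k$ is convex and continuous on $Q$, and it attains its minimum on $\bigcap_kC_k\ne\emptyset$. Since $|f-f_k|\le\eta_k$ on $Q$, the sequence generated by $\partial f$ satisfies (4.1) for every $k$. As $x_{n+1}-y_n\to0$, the sequence $\{x_n\}$ does not converge weakly. □

A normed space is an inner product space if all its planes are. Theorems 1.1 and 4.2 therefore give the following characterization. *A uniformly convex Banach space with a $C^3$ norm is a Hilbert space if and only if (1.5), under (1.2), converges weakly for every $x$ and every maximal monotone $T$ with a zero.* Our last theorem shows that $C^3$ cannot be replaced by $C^2$ here.

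**Theorem 4.3.** *There is a two-dimensional non-Hilbert space with a $C^2$ norm of positive curvature in which (1.5) converges for every $x$, every maximal monotone $T$ with a zero, and all parameters satisfying (1.2).*

*Proof.* Put

$$\omega(\theta)=1+\frac12\sum_{j=1}^\infty32^{-j}\cos(4^j\theta).$$

Then $\omega$ is a positive, $\pi$-periodic $C^2$ function with $\omega+\omega''>0$. By Hardy's theorem [10], $\sum_j2^{-j}\cos(4^j\theta)$ is nowhere differentiable. Hence so is $\kappa=\omega(\omega+\omega'')$.

In polar coordinates $(\rho,\theta)$ on $\mathbb R^2$, put $N=\rho\,\omega(\theta)$ and $e_\theta=(-\sin\theta,\cos\theta)$. The Hessian of $N$ is $\rho^{-1}(\omega+\omega'')\,e_\theta\otimes e_\theta$. So $N$ is a $C^2$ norm, and

$$J'=\nabla N\otimes\nabla N+\kappa(\theta)\,e_\theta\otimes e_\theta \tag{4.2}$$

is positive definite. This is not a Hilbert norm, because $\kappa$ is not smooth. By Lemmas 3.1 and 3.2, $\{y_n\}$ is bounded and all nonzero points are regular.

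If $x=0$, then $\psi$ is strictly convex. The set $S$ of Theorem 3.4 is then finite, and the sequence converges.

Let $x\ne0$. Since $\psi'(z)\ne0$ for $z\notin\{0,x\}$, we have $S\subset\partial C\cup\{0,x\}$. Apart from finitely many points, $\partial C$ is covered by countably many open arcs which avoid $0$ and have the form $\gamma(s)=(s,g(s))$ in rotated coordinates, with $g$ convex and Lipschitz.

The derivative $g'$ exists outside a countable set. If $g'(s)$ exists and $\gamma(s)$ is stationary, then $(\psi\circ\gamma)'(s)=0$. A Lipschitz function of one variable maps the zero set of its derivative onto a null set. Therefore $\psi(S)$ is null. By Theorem 3.4, the cluster set of $\{x_n\}$ is a connected subset of $S$ on which $\psi$ is constant.

Suppose that this set has more than one point. Then it contains an arc $\gamma$ of the above form. Write $\dot\gamma$ for its right derivative and $\theta(s)$ for the polar angle of $\gamma(s)$. Differentiating the constant function $\psi\circ\gamma$ and using (2.3) and (4.2), we find that

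$$\big(\dot\gamma\cdot\nabla N(\gamma)\big)\big((\gamma-x)\cdot\nabla N(\gamma)\big)=\kappa(\theta)\,(\dot\gamma\cdot e_\theta)(x\cdot e_\theta) \tag{4.3}$$

for all $s$. By (3.7), $\psi$ is not constant on any radial segment, so $\theta$ is not constant on any interval. Shortening the arc, we may assume that $x\cdot e_\theta\ne0$ throughout.

The right derivative of $g$ is monotone, so $\dot\gamma$ is differentiable almost everywhere. Since $\theta$ is locally Lipschitz and not constant, there is $s_0$ at which $\dot\gamma$ is differentiable and $\theta'(s_0)\ne0$. At this point, $\dot\gamma\cdot e_\theta=\rho\,\theta'\neq0$. Solving (4.3) for $\kappa(\theta)$ shows that $\kappa\circ\theta$ is differentiable at $s_0$. Since $\theta$ is continuous and $\theta'(s_0)\ne0$, the function $\kappa$ is differentiable at $\theta(s_0)$. This contradiction proves that $\{x_n\}$ converges. □
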